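# One-Sided Lipschitz Flow Matching Adapts to Manifolds Without Capacity Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The unrestricted minimizer of the flow matching loss reproduces the training set, so statistical guarantees usually limit the network size and stop the sampler early. Kumar, Wang and Lin (2026) also impose a one-sided Lipschitz bound of order $(1-t)^{\xi-1}$, in order to keep the ODE stable. We ask what this bound achieves on its own. We minimize the empirical loss over all bounded fields that obey it and integrate the ODE to $t=1$. At $\xi=0$ the sampler memorizes. At $\xi=\alpha\in(0,1]$ it learns an $\alpha$-Hölder density on an unknown closed manifold of unknown dimension $d\ge3$. Up to logarithms, the samples projected on the manifold attain the minimax total variation rate for every $d$, and they undercover no Borel set by more than a factor $1-n^{-\alpha/(2\alpha+d)}$. The $\mathrm W_2$ error is of smaller order than that of the empirical measure for every $d$, and it is minimax for $d\le4+2\alpha$. One Euler step, taken when the constraint first binds, is $\mathrm W_2$-minimax for every $d$.

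## 1 Introduction

Flow matching (Albergo and Vanden-Eijnden, 2022; Lipman et al., 2022; Liu et al., 2022) fits a velocity field by least squares and generates samples by solving the resulting ODE. If the fit ranges over all fields, the ODE carries Gaussian noise to the training points. A statistical guarantee must therefore identify what prevents this. The usual answer is capacity control, meaning a bound on the size of the network.

Kumar et al. (2026) give such an analysis for targets on a manifold. They use one sparse network on each interval of a time grid. The network sizes and the stopping time are computed from the sample size, the smoothness and the intrinsic dimension. Their candidate fields must also satisfy
$$\langle u(x,t)-u(y,t),\,x-y\rangle\le C(1-t)^{\xi-1}|x-y|^2. \tag{1}$$
This condition enters through Grönwall's inequality and plays no role in their bound on the statistical error.

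We ask whether (1) can do the statistical work as well. There are reasons to doubt it. The condition allows discontinuous fields and arbitrarily strong contraction. It makes no reference to the manifold, and the size of the class it defines is governed by the ambient dimension. We show that it is nevertheless enough.

### 1.1 List of contributions

- **A threshold for memorization.** With no capacity control, the sampler returns the training set when $\xi=0$. It generalizes when $\xi>0$ and the density is $\xi$-Hölder.
- **Automatic choice of bandwidth.** Near the data, the constrained minimizer equals the memorizing field *exactly* until $1-t\approx n^{-1/(2\alpha+d)}$. This is the optimal bandwidth, and the estimator is not given $d$.
- **Optimal rates.** We prove a coverage bound, a total variation bound and two $\mathrm W_2$ bounds. None assumes that the population velocity satisfies (1).

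### 1.2 Other relevant literature

Besides Kumar et al. (2026), the closest works are those in Table 1. Gao and Jiao (2026) combine one-sided constraints with networks of prescribed size on the cube. Kunkel and Trabs (2025) allow very large networks and regularize through a terminal noise level. Chakraborty et al. (2026) obtain essentially the rate $n^{-1/d}$ under much weaker assumptions on the target. Shen et al. (2026) prove coverage up to a constant factor, at a positive resolution, for a score class that uses the intrinsic dimension. Tang and Yang (2024) treat diffusion models on manifolds, and Baptista et al. (2025) study memorization by the exact minimizer.

Monotonicity constraints in univariate score matching were studied by Feng et al. (2024) and Lewis et al. (2025). We know of no earlier rate for a generative flow that is regularized only by pointwise bounds of the kind (1).

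Several tools are borrowed. The extension lemma follows Debrunner and Flor (1964) and Minty (1970). That the derivative of a monotone map is controlled by its divergence is classical (Alberti and Ambrosio, 1999). The negative Sobolev estimate in Lemma 7 follows Divol (2022).

### 1.3 Notations

We write $R=\log n$ and $\sigma=1-t$. The vector $Z$ is standard Gaussian in $\mathbb R^D$, and $\varphi_s$ is the density of $sZ$. A field is *$\ell$-OSL* on a set if $\langle u(x)-u(y),x-y\rangle\le\ell|x-y|^2$ there.

For the manifold $\mathcal M$, let $\mathcal T(r)=\{y:\operatorname{dist}(y,\mathcal M)<r\}$, and let $\Pi$ be a measurable nearest-point map. The orthogonal projector on the tangent space at $p$ is $T_p$. We put $T_p^\perp=I-T_p$ and $T(y)=T_{\Pi y}$.

Constants $c,C$ depend only on $\mathcal M$, $D$, $\alpha$ and the bounds in Assumption 2. All statements are for $n$ larger than such a constant. *Negligible* means $O(n^{-10})$.

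## 2 Flow matching

Let $Y_1,\dots,Y_n$ be i.i.d. with law $\pi_1$ and empirical measure $\mu_n$. Under the linear interpolation $tY+\sigma Z$, the velocity is $\mathbb E[Y-Z\mid tY+\sigma Z=x]$. For $Y\sim\pi_1$ we denote the velocity by $v^\star$ and the marginal density by $\pi_t$. For $Y\sim\mu_n$ we denote them by $v_n$ and $\nu_t$. The field $v_n$ is the memorizing field.

### 2.1 Search class

Fix $\xi\in[0,1]$ and set
$$\ell_t=R^5(1-t)^{\xi-1},\qquad \mathcal U_t=\{u:\mathbb R^D\to\mathbb R^D:\ |u|\le R^2,\ u\text{ is }\ell_t\text{-OSL}\}.$$
Fields are identified up to null sets. The class $\mathcal U$ consists of all measurable $u$ with $u(\cdot,t)\in\mathcal U_t$ for $t<1$.

### 2.2 Estimation and sampling

The estimator $\widehat v$ minimizes over $\mathcal U$ the loss
$$\widehat{\mathcal L}(u)=\frac1n\sum_{j=1}^n\int_0^1\mathbb E_Z|u(tY_j+\sigma Z,t)-(Y_j-Z)|^2\,dt=\int_0^1\|u-v_n\|_{L^2(\nu_t)}^2\,dt+\text{const}.$$
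Compared with Kumar et al. (2026), we have removed the networks, the time grid and early stopping. The constant in (1) is polylogarithmic, and the bound on $|u|$ is uniform in time. The noise is integrated out, as when it is redrawn at every training step.

Each $\mathcal U_t$ is closed and convex, so $\widehat v(\cdot,t)$ is the projection of $v_n(\cdot,t)$ on $\mathcal U_t$ in $L^2(\nu_t)$. Hence, for $u\in\mathcal U$,
$$\int_0^1\|u-\widehat v\|^2_{L^2(\nu_t)}dt\le\widehat{\mathcal L}(u)-\widehat{\mathcal L}(\widehat v).\tag{2}$$
For $t<t'$ we have $(\ell_t/\ell_{t'})\,\mathcal U_{t'}\subset\mathcal U_t\subset\mathcal U_{t'}$. Together with strong convexity, this shows that $t\mapsto\widehat v(\cdot,t)$ is continuous in $L^2_{\rm loc}$. In particular $\widehat v$ has a jointly measurable version.

**Regularity.** For $u\in\mathcal U$, the equation $\dot X_t=u(X_t,t)$ has a Filippov solution on $[0,1]$, and it is unique forward in time (Filippov, 1988). Its speed is at most $R^2$. The flow from $t$ to $t'$ is $\exp(\int_t^{t'}\ell)$-Lipschitz. If $\gamma$ is a random absolutely continuous curve whose marginals have densities, Grönwall's inequality gives, almost surely,
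$$|X_{t'}-\gamma_{t'}|\le e^{\int_t^{t'}\ell}\Big(|X_t-\gamma_t|+\int_t^{t'}|u(\gamma_r,r)-\dot\gamma_r|\,dr\Big).\tag{3}$$
Let $\pi^u$ be the law of $X_1$ when $X_0=Z$, given the data. For $u=\widehat v$ we write $\widehat X$ and $\widehat\pi$.

**The binding time.** Let $N_t(r)=\{x:\min_j|x-tY_j|<r\sigma\}$. The constraint first binds near the data at time
$$\widehat t=\sup\{t\le1:\ \widehat v(\cdot,t')=v_n(\cdot,t')\text{ a.e. on }N_{t'}(R)\text{ for all }t'<t\}.$$
This time is a function of the data and $\xi$ alone. Let $\widetilde\pi$ be the law of $\widehat X_{\widehat t}+(1-\widehat t\,)\,\widehat v(\widehat X_{\widehat t},\widehat t\,)$, the sampler that finishes with one Euler step from $\widehat t$.

## 3 Theoretical results

**Assumption 1.** $\mathcal M\subset\mathbb R^D$ is a compact connected $C^2$ submanifold without boundary, of dimension $d\ge3$.

**Assumption 2.** $\pi_1=f\,\mathrm{Vol}_{\mathcal M}$, where $f$ is bounded away from zero and $\alpha$-Hölder for some $\alpha\in(0,1]$.

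We do not use Assumption 3 of Kumar et al. (2026), which asks that $v^\star$ satisfy (1). With a fixed constant and for all $t<1$, it fails on every closed manifold. It would make the posterior means $y\mapsto\mathbb E[Y\mid Y+sZ=y]$ uniformly Lipschitz, since their Jacobians are positive semidefinite. A limit as $s\to0$ would then retract $\mathbb R^D$ onto $\mathcal M$, which is impossible. Stéphanovitch (2026) observed this failure for the sphere. This is why our constant grows with $n$.

**Theorem 1 (Memorization).** *Let $\xi=0$. For every data set in $\mathcal M$, $\mathrm{TV}(\widehat\pi,\mu_n)\le e^{-R^2/10}$.*

From now on $\xi=\alpha$. Put
$$s_*=n^{-\frac1{2\alpha+d}},\qquad t_*=\frac1{1+s_*},\qquad r_n=n^{-\frac{\alpha+1}{2\alpha+d}}+n^{-\frac{\alpha+2}{2d}}.$$

**Theorem 2 (Velocity field).** *Under Assumptions 1 and 2, the following hold with probability at least $1-n^{-9}$.*

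*A. $\ s_*R^{-4}\le1-\widehat t\le s_*$.*

*B. For all $t\in[t_*,1)$, $\ \|\widehat v-v^\star\|_{L^2(\pi_t)}\le R^Cr_n/(1-t)$.*

**Theorem 3 (Main result).** *Under Assumptions 1 and 2, the following hold.*

*A. With probability at least $1-n^{-9}$, every Borel set $B\subset\mathcal M$ satisfies*
$$\Pi_\#\widehat\pi(B)\ge(1-\varepsilon_n)\,\pi_1(B),\qquad \varepsilon_n=C\,n^{-\frac{\alpha}{2\alpha+d}}\log^5n.$$
*In particular $\mathrm{TV}(\Pi_\#\widehat\pi,\pi_1)\le\varepsilon_n$.*

*B. Let $u\in\mathcal U$ be any estimator with $\widehat{\mathcal L}(u)\le\widehat{\mathcal L}(\widehat v)+e^{-R^6}$, for example $\widehat v$. Then*
$$\mathbb E\,\mathrm W_2(\pi^u,\pi_1)\le\Big(n^{-\frac{\alpha+1}{2\alpha+d}}+n^{-\frac{\alpha+2}{2d}}\Big)\log^Cn.$$

*C. $\ \mathbb E\,\mathrm W_2(\widetilde\pi,\pi_1)\le n^{-\frac{\alpha+1}{2\alpha+d}}\log^Cn$.*

The rate in A is minimax up to logarithms, even when $\mathcal M$ is known (Yang and Barron, 1999). Part A also rules out copying: the generated mass within distance $r$ of the training set is at most $Cnr^d+\varepsilon_n$.

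The rate in C is minimax up to logarithms (Divol, 2022; Tang and Yang, 2023). The rate in B matches it exactly when $d\le4+2\alpha$. For every $d\ge3$ it is polynomially faster than $n^{-1/d}$, the best rate for a measure with $n$ atoms. Part B applies to networks of any size that satisfy the constraints and reach the stated training accuracy.

The proofs do not use covering numbers of $\mathcal U$. They rest on three observations.

1. The projection on $\mathcal U_t$ is exactly local (Appendix B). Until $t_*$, typical trajectories are those of $v_n$, so the large Grönwall factor of that period is never paid.
2. After $t_*$, the flow induces almost nonexpansive self-maps of $\mathcal M$ that are close to the identity. Such maps are onto, so they cannot open gaps between the training points (Appendix E).
3. Monotonicity limits how much noise a field can fit. It also carries the fit from the training points to the space between them (Appendix D).

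**Table 1.** What prevents memorization in existing guarantees.

| | Support | Regularization | Guarantee |
|---|---|---|---|
| Kunkel and Trabs (2025) | compact; single-chart manifold | terminal noise level | $\mathrm W_1$ |
| Kumar et al. (2026) | manifold, with (1) assumed for $v^\star$ | network size, early stopping | $\mathrm W_2$ |
| Chakraborty et al. (2026) | any bounded set | network size, early stopping | $\mathrm W_p$, about $n^{-1/d}$ |
| Gao and Jiao (2026) | cube | network size | $\mathrm W_2$ |
| Shen et al. (2026) | manifold, known $d$ | eikonal score class | coverage at a positive scale |
| This paper | manifold, unknown $d$ | (1) and a bound on the speed | coverage of all sets, TV, $\mathrm W_2$ |

## 4 Discussion

A condition introduced for the stability of the ODE is also a statistical regularizer that adapts to the intrinsic dimension. The bound (1) is integrable in time exactly when $\xi>0$, and this is also where memorization stops.

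**Future work.** (i) For $d>4+2\alpha$, we do not know whether the second term in Theorem 3B is real or comes from the proof. Least squares under convexity constraints is suboptimal in high dimension (Kur et al., 2024), so either is plausible. (ii) We use smoothness only up to $\alpha=1$, and $\xi$ must not exceed the true smoothness. (iii) Our constants depend on $D$, and we do not treat the loss with a single noise draw per observation.

# Supplementary Materials

## A One-sided Lipschitz fields

By mollification, a bounded field is $\ell$-OSL up to null sets if and only if $\partial_e\langle u,e\rangle\le\ell$ in distributions for all unit vectors $e$. The two-point inequality then holds at all Lebesgue points.

**Lemma 1 (Extension).** *Let $\ell\ge0$. An $\ell$-OSL field on a subset of $\mathbb R^D$, with $|u|\le b$, extends to a measurable field on $\mathbb R^D$ with the same two properties.*

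*Proof.* Take points $x_i$ of the domain with values $u_i$, a new point $x$, and convex weights $c_i$. With $\bar u=\sum c_iu_i$,
$$\sum_ic_i\langle\bar u-u_i,x-x_i\rangle=\tfrac12\sum_{i,j}c_ic_j\langle u_i-u_j,x_i-x_j\rangle\le\ell\sum_ic_i|x-x_i|^2.$$
By the minimax theorem, a single value of norm at most $b$ is compatible at $x$ with all the $x_i$. Compactness and Zorn's lemma give a global extension. It is measurable because $\ell\,\mathrm{id}-u$ is monotone, hence continuous almost everywhere. ∎

**Lemma 2 (Increments).** *Let $F$ be smooth and monotone on the closed ball $B_{4H}\subset\mathbb R^d$. For $|a|,|b|\le H$,*
$$\langle F(a)-F(b),a-b\rangle\le CH^{2-d}\int_{B_{4H}}\operatorname{div}F.$$

*Proof.* Let $\zeta$ be uniform on $B_H$, and put $a'=2a-b$ and $b'=2b-a$. Monotonicity gives $\langle F(a),a-b\rangle\le\mathbb E\langle F(a'+\zeta),a-b+\zeta\rangle$, and likewise with $a$ and $b$ exchanged. The left side of the claim is therefore at most
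$$\mathbb E\langle F(a'+\zeta)-F(b'+\zeta),a-b\rangle+\mathbb E\langle F(a'+\zeta)+F(b'+\zeta),\zeta\rangle.$$
Integrate the first term along the segment from $b'$ to $a'$, using $\langle\nabla F\,e,e\rangle\le|e|^2\operatorname{div}F$. For the second, use $\mathbb E\langle F(x+\zeta),\zeta\rangle=\frac12\mathbb E[(H^2-|\zeta|^2)\operatorname{div}F(x+\zeta)]$. Both terms are at most $CH^2\sup_{|x|\le3H}\mathbb E\operatorname{div}F(x+\zeta)$. Since $\operatorname{div}F\ge0$, the claim follows. ∎

## B Exact locality and proof of Theorem 1

This appendix uses only that the data lie in a bounded set.

**Lemma 3.** *On $N_t(4R)$, the field $v_n(\cdot,t)$ is bounded by $CR$ and is $CR^2/\sigma$-Lipschitz.*

*Proof.* Let $z_j=(x-tY_j)/\sigma$, and let $c_j\propto e^{-|z_j|^2/2}$ be the posterior weights. Then
$$v_n=\sum_jc_j(Y_j-z_j),\qquad\nabla v_n=t\sigma^{-3}\operatorname{Cov}_c(Y)-\sigma^{-1}I.\tag{4}$$
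The weights have entropy at most $\log n$. So $\sum c_j|z_j|^2\le\min_j|z_j|^2+2\log n\le CR^2$ on $N_t(5R)$, which bounds $v_n$.

It also gives $\|\nabla v_n\|\le CR^2/\sigma$ there. For $t\ge1/2$ use $\operatorname{Cov}_c(Y)=(\sigma/t)^2\operatorname{Cov}_c(z)$, and for $t<1/2$ use that the data are bounded. For two points at distance at most $\sigma$, integrate along the segment. For other pairs, use the bound on $v_n$. ∎

Call $t$ *slack* if $\sigma\ell_t\ge1/n$ and $v_n(\cdot,t)$ is $\ell_t/2$-OSL on $N_t(4R)$.

**Lemma 4 (Exact locality).** *If $t$ is slack, then $\widehat v(\cdot,t)=v_n(\cdot,t)$ a.e. on $N_t(R)$.*

*Proof.* We drop $t$ from the notation. By Lemmas 1 and 3, the restriction of $v_n$ to $N(4R)$ has an $\ell/2$-OSL extension $\bar v$ with $|\bar v|\le R^2$. Put
$$w=\widehat v-\bar v,\qquad S(r)=\|w\|_{L^\infty(N(r))},\qquad I(r)=\int_{N(r)}|w|^2\nu.$$
Below, $0<\delta\le1$ and $r+\delta\le2R$.

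*Step 1: a uniform bound gives a much smaller integral bound.* Let $\theta:\mathbb R^D\to[0,1]$ be Lipschitz with $|w||\nabla\theta|\le\theta\ell/2$ a.e. For a unit vector $e$, in distributions,
$$\partial_e\langle\widehat v-\theta w,e\rangle\le(1-\theta)\ell+\theta\ell/2+|w||\nabla\theta|\le\ell.$$
Hence $\widehat v-\theta w=(1-\theta)\widehat v+\theta\bar v$ lies in $\mathcal U_t$. The projection inequality gives
$$\int\theta|w|^2\nu\le\int_{N(4R)^c}\theta\,|v_n-\bar v|\,|w|\,\nu\le e^{-7R^2}\sup_{N(4R)^c}\theta.$$
The last step holds because the integral without $\theta$ is at most $2R^2\,\mathbb E[(R^2+C+|Z|)\mathbf 1_{|Z|\ge4R}]$.

Taking $\theta=1$ gives $I(r)\le e^{-7R^2}$ for every $r$. If $S(r+\delta)\le\eta$, take instead
$$\theta(x)=\exp\Big(-\frac{\ell}{2\eta}\min\{\operatorname{dist}(x,N(r)),\delta\sigma\}\Big).$$
Its gradient vanishes a.e. outside $N(r+\delta)$, so it is admissible. Since $\sigma\ell\ge1/n$,
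$$S(r+\delta)\le\eta\quad\Longrightarrow\quad I(r)\le\exp\big(-7R^2-\delta/(2n\eta)\big).\tag{5}$$

*Step 2: an integral bound gives a uniform bound.* By Lemma 3, $w$ is $2R^5/\sigma$-OSL on $N(2R)$. Suppose that $|w(x)|\ge\eta$ at a Lebesgue point $x\in N(r)$, with $\eta\le\delta$. Consider the points $y$ with $|x-y|\le\eta\sigma/(8R^5)$ such that $x-y$ makes an angle of at most $\pi/3$ with $w(x)$. For almost all of them, $\langle w(y),x-y\rangle\ge\eta|x-y|/4$, so $|w(y)|\ge\eta/4$.

These points lie in $N(r+\delta)$, where $\nu\ge cn^{-1}\sigma^{-D}e^{-2R^2}$. Therefore
$$\min\{S(r),\delta\}^{D+2}\le e^{3R^2}I(r+\delta).\tag{6}$$

*Step 3: iteration.* Let $\delta_k=2^{-k}$, $\rho_k=R+4\delta_k$ and $\eta_k=4^{-k}/(2n)$. The case $\theta=1$ and (6) give $S(\rho_0)\le\eta_0$. Suppose $S(\rho_k)\le\eta_k$. Since $\rho_k=\rho_{k+1}+2\delta_k$, (5) and (6) give
$$\min\{S(\rho_{k+1}),\delta_k\}^{D+2}\le e^{-4R^2-2^k}\le\eta_{k+1}^{D+2}.$$
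The last inequality holds for all $k$ once $n$ is large. As $\eta_{k+1}<\delta_k$, we get $S(\rho_{k+1})\le\eta_{k+1}$. Letting $k\to\infty$ gives $S(R)=0$. ∎

Let $X^n_t$ be the flow of $v_n$ started at $Z$, so that $X_t^n\sim\nu_t$. Define
$$q_t(x)=\frac1n\sum_je^{-|x-tY_j|^2/2\sigma^2},\qquad\mathcal A_t=\{q_t(X^n_t)>e^{-R^2/2}\}.$$

**Lemma 5 (Trajectories).** *The events $\mathcal A_t$ decrease in $t$, and*
$$\{X^n_t\in N_t(R/2)\}\subset\mathcal A_t\subset\{X^n_t\in N_t(R)\}.$$
*Moreover $\mathbb P(\mathcal A_t^c)\le e^{-R^2/10}$. If $t\le\widehat t$ and $t<1$, then $\widehat X=X^n$ on $[0,t]$ on the event $\mathcal A_t$.*

*Proof.* We have $q_t=(2\pi\sigma^2)^{D/2}\nu_t$. The continuity equation and (4) give
$$\frac d{dt}\log q_t(X_t^n)=-\operatorname{div}v_n-D/\sigma=-t\sigma^{-3}\operatorname{tr}\operatorname{Cov}_c(Y)\le0.$$
So the events decrease. The inclusions follow from the definition of $q_t$, and they give $\mathbb P(\mathcal A_t^c)\le\mathbb P(|Z|\ge R/2)$. On $\mathcal A_t$, the curve $X^n$ stays in the open sets where $\widehat v=v_n$. Forward uniqueness finishes the proof. ∎

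*Proof of Theorem 1.* For $\xi=0$ we have $\ell_t=R^5/\sigma$, so every $t$ is slack by Lemma 3. Thus $\widehat t=1$ by Lemma 4. On $\bigcap_t\mathcal A_t$ we have $\widehat X_t=X^n_t$ for all $t<1$. Since $\nu_t\to\mu_n$ weakly, the law of $\widehat X_1$ restricted to this event is dominated by $\mu_n$. The event has probability at least $1-e^{-R^2/10}$. ∎

## C Posterior moments and proof of Theorem 2A

We use standard facts about a compact $C^2$ submanifold, which has positive reach (Federer, 1959).

- For $p,x\in\mathcal M$, $|T_p^\perp(x-p)|\le C|x-p|^2$ and $\|T_p-T_x\|\le C|x-p|$.
- Over a tangent ball of fixed radius at $p$, $\mathcal M$ is a graph $a\mapsto p+a+O(|a|^2)$, with volume element $1+O(|a|^2)$.
- For $r\le c$, the map $\Pi$ is $C^1$ and $(1+Cr)$-Lipschitz on $\mathcal T(r)$, and $\nabla\Pi(y)(y-\Pi y)=0$. The normal coordinates $y=p+z$ have Jacobian between two positive constants there.

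Put $s=\sigma/t$ and $y=x/t$, so that the interpolation becomes $Y+sZ$. Let $\varrho^\pi_s$ and $\varrho^n_s$ be its densities for $Y\sim\pi_1$ and $Y\sim\mu_n$. Let $m^\pi_s(y)$ and $m_s^n(y)$ be the posterior means of $Y$. In both cases,
$$m_s=y+s^2\nabla\log\varrho_s,\qquad\nabla m_s=s^{-2}\operatorname{Cov}(Y\mid y),$$
and the velocity is $(m_s(x/t)-x)/\sigma$. Define
$$\omega_s(y)=(2\pi s^2)^{-\frac{D-d}2}e^{-\operatorname{dist}(y,\mathcal M)^2/2s^2},\qquad h=(R^2/n)^{1/d},$$
$$\delta^\pi_s=s^\alpha+Rs,\qquad\delta^n_s=\delta^\pi_s+\sqrt{R/(ns^d)}.$$

**Lemma 6.** *For $y\in\mathcal T(6Rs)$, the estimates*
$$\varrho_s(y)=f(\Pi y)\,\omega_s(y)\,(1+O(\delta_s)),\qquad m_s(y)=\Pi y+O(s\delta_s),\qquad\nabla m_s(y)=T(y)+O(\delta_s)\tag{7}$$
*hold with superscript $\pi$ for $0<s\le R^{-2}$. There is an event $\mathcal E$, of probability at least $1-n^{-10}$, on which they hold with superscript $n$ for $h\le s\le R^{-2}$. On $\mathcal E$, every $p\in\mathcal M$ is also within $h$ of a data point, and $\mu_n(B(p,r))\le Cr^d$ for $h\le r\le R^{-2}$.*

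*Proof.* Let $p=\Pi y$. For $x\in\mathcal M$ and $k=0,1,2$, set
$$K_k(x)=\Big(\frac{x-p}s\Big)^{\otimes k}\,\frac{\varphi_s(y-x)}{\omega_s(y)}.$$
Since $y-p$ is normal at $p$,
$$|y-x|^2-|y-p|^2=|x-p|^2-2\langle y-p,x-p\rangle=(1+O(Rs))\,|x-p|^2.$$
Hence $|K_k(x)|\le Cs^{-d}e^{-|x-p|^2/4s^2}$. Substitute $a=sb$ in the graph chart at $p$. The part of $\mathcal M$ outside the chart contributes $O(s^{-d}e^{-c/s^2})$, and we obtain
$$\int K_k\,d\pi_1=f(p)\,\mathbb E(T_pZ)^{\otimes k}+O(\delta_s^\pi).\tag{8}$$

Both $|K_k|$ and $\int|K_k|^2d\pi_1$ are at most $Cs^{-d}$. For $s\ge h$, $K_k$ has derivatives in $(y,s)$ of size at most $n^C$. Bernstein's inequality on a net of size $n^C$ therefore gives (8) for $\mu_n$, uniformly, with error $O(\delta_s^n)$. Taking ratios of these moments gives (7).

A ball of radius $h/2$ centred on $\mathcal M$ has mass at least $cR^2/n$, so it is empty with probability at most $e^{-cR^2}$. A union bound over an $h/2$-net gives the density of the data. The bound on $\mu_n(B(p,r))$ follows from the first estimate in (7) with $y=p$ and $s=r$. ∎

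*Proof of Theorem 2A.* We work on $\mathcal E$.

*Every $t\le t_*$ is slack.* Clearly $\sigma\ell_t\ge1/n$. If $s\ge R^{-2}$, then $\sigma\ell_t\ge R^3/2$ and Lemma 3 applies.

If $s_*\le s\le R^{-2}$, then $\delta^n_s\le CRs^\alpha$. By (7), $m^n_s$ is $(1+CRs^\alpha)$-Lipschitz on $\mathcal T(4Rs)$. To see this, use the Jacobian bound for pairs at distance at most $s$, and compare with $\Pi$ for other pairs. Since $N_t(4R)\subset t\,\mathcal T(4Rs)$ and $1/t=1+s$, the field $v_n$ is $CRs^\alpha/\sigma$-OSL on $N_t(4R)$. This constant is below $\ell_t/2$. By Lemma 4, $\widehat t\ge t_*$.

*The constraint binds soon afterwards.* Let $s=s_1:=s_*R^{-12/(2\alpha+d)}$, so that $(ns^d)^{-1/2}=R^6s^\alpha$. For $y=p\in\mathcal M$, put
$$\psi_p=\operatorname{tr}(T_pK_2)-dK_0,\qquad\Xi(p)=\int\psi_p\,d\mu_n.$$
By Lemma 6,
$$\operatorname{tr}\big(T_p\nabla m^n_s(p)\big)=d+\frac{\Xi(p)}{\int K_0\,d\mu_n}+O\big((\delta^n_s)^2\big).$$
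Suppose that $\widehat v=v_n$ on $N_t(R)$, a set which contains $t\mathcal M$. Then $\nabla m^n_s(p)\preceq(1+R^5s^\alpha)I$, and so $\Xi(p)\le CR^5s^\alpha$ for every $p$.

We show that this is unlikely. The function $\psi_p$ has mean $O(\delta_s^\pi)$, has variance of order $s^{-d}$, and is bounded by $Cs^{-d}$. So $\Xi(p)-\mathbb E\Xi(p)$ has second moment of order $(ns^d)^{-1}$ and fourth moment $O((ns^d)^{-2})$. Hölder's inequality gives
$$\mathbb E\,\Xi(p)_+\ge c(ns^d)^{-1/2}-C\delta_s^\pi\ge c'R^6s^\alpha.$$
Changing one observation changes $\int\Xi_+\,d\pi_1$ by at most $C/n$. By McDiarmid's inequality, $\int\Xi_+\,d\pi_1\ge c'R^6s^\alpha/2$ with probability at least $1-e^{-cR^2}$.

We add this event to $\mathcal E$ from now on. On it, $\widehat s:=(1-\widehat t\,)/\widehat t$ lies in $[s_1,s_*]$, which gives the claim. ∎

## D The velocity field after the constraint binds

Let $s_\circ=h^{1+\alpha/2}$, and note that $s_\circ\le Rr_n$. Let $\Omega_s$ be the measure with density $\omega_s$ on $\mathcal T(Rs)$. Up to constant factors, it is the law of $p+z$ restricted to $|z|<Rs$, where $p\sim\pi_1$ and $z$ has the $N(0,s^2I)$ density $\phi_p$ on the normal space at $p$. The *denoiser* of $u\in\mathcal U_t$ is $g(y)=ty+\sigma u(ty)$.

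**Proposition 1.** *On $\mathcal E$, for $s_\circ\le s\le s_*$ and every $u\in\mathcal U_t$,*
$$\|g-\Pi\|_{L^2(\Omega_s)}\le R^C\big(r_n+\sigma\|u-\widehat v(\cdot,t)\|_{L^2(\nu_t)}\big).$$

*Proof.* Put $\epsilon=R^5\max\{s,h\}^\alpha$. Then $g$ is $(1+\epsilon)$-OSL, and $|g(y)-y|\le2R^2s$ on $\mathcal T(6Rs)$.

The field $(\Pi(x/t)-x)/\sigma$ is bounded by $CR$ and is $CR$-OSL on $t\,\mathcal T(6Rs)$. By Lemma 1 it extends to some $\bar v\in\mathcal U_t$, whose denoiser $\bar g$ equals $\Pi$ on $\mathcal T(6Rs)$. Put $w=g-\bar g$, so that $|w|\le2R^2s$. With $Y\sim\mu_n$ and $y=Y+sZ$, define
$$J(u)=\mathbb E|w(y)|^2,\qquad Q(u)=\mathbb E\langle w(y),Y-\bar g(y)\rangle.$$
The projection inequality says that $J(\widehat v)\le Q(\widehat v)$. Also $J(u)^{1/2}\le J(\widehat v)^{1/2}+\sigma\|u-\widehat v\|_{L^2(\nu_t)}$. It therefore suffices to prove, for all $u\in\mathcal U_t$,
$$Q(u)\le R^C\big(r_n^2+r_nJ(u)^{1/2}\big),\qquad\|w\|^2_{L^2(\Omega_s)}\le R^C\big(J(u)+r_n^2\big).\tag{9}$$

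Mollification preserves $\mathcal U_t$, and both inequalities pass to bounded a.e. limits. So we may assume that $u$ is smooth. The event $|Z|\ge R$ contributes negligibly to $Q$. Let $\chi$ be a function of $\operatorname{dist}(y,\mathcal M)$ that equals $1$ on $\mathcal T(4Rs)$, vanishes outside $\mathcal T(5Rs)$, and is affine in the distance in between. Then $T\nabla\chi=T\nabla\omega_s=0$.

**Case 1: $s\ge h$.** The second inequality in (9) follows from $\omega_s\le C\varrho_s^n$ on $\mathcal T(Rs)$.

For the first, write $Y-\Pi y=T(y)(Y-y)+O(s^2|Z|^2)$ and put $V=Tw=T(g-y)$. Up to a negligible term,
$$Q\le s^2\int\chi\langle V,\nabla\varrho^n_s\rangle+Cs^2J^{1/2}.$$
We have $\operatorname{div}V\le d\epsilon+CR^2s\le C_1\epsilon$, so $\kappa=C_1\epsilon-\operatorname{div}V$ is nonnegative. For either density, integration by parts gives
$$\int\chi\langle V,\nabla\varrho_s\rangle=\int\chi\varrho_s\kappa-C_1\epsilon\int\chi\varrho_s.$$
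By (7), $\varrho^n_s=(1+O(\delta^n_s))\varrho_s^\pi$ on the support of $\chi$. Because $\kappa\ge0$, it follows that
$$\int\chi\langle V,\nabla\varrho^n_s\rangle\le2\Big|\int\chi\langle V,\nabla\varrho^\pi_s\rangle\Big|+C\epsilon\delta^n_s.$$
Moreover $s^2|T\nabla\varrho_s^\pi|=|T(m_s^\pi-\Pi)|\,\varrho_s^\pi\le Cs\delta_s^\pi\varrho^n_s$. Hence
$$Q\le Cs^2\epsilon\delta^n_s+Cs\delta^\pi_sJ^{1/2}.$$
Here $s\delta_s^\pi\le CRr_n$, and $s^2\epsilon\delta_s^n\le R^C\big(s^{2+2\alpha}+s^{2+\alpha}(ns^d)^{-1/2}\big)$. Each of the last two terms is monotone in $s$. Evaluating them at $h$ and $s_*$ gives $s^2\epsilon\delta_s^n\le R^Cr_n^2$, which proves (9).

**Case 2: $s<h$.** The training loss no longer sees the space between the data points. Put $H=Rh$ and $\lambda_0=H\sqrt\epsilon\le R^Cr_n$. Since $s\ge h^{3/2}$, we have $H^2R^2/s\to0$. Also $H\le\epsilon\le1$.

The map $G(y)=(1+\epsilon)y-g(y)$ is monotone, and $|G|\le C\epsilon$ on $\mathcal T(6Rs)$. Let $A\succeq0$ be the symmetric part of $\nabla G$.

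*Step 1: flat coordinates.* Let $y=p+a+z$, where $p\in\mathcal M$, $a$ is tangent at $p$ with $|a|\le4H$, and $z$ is normal at $p$ with $|z|\le2Rs$. Let $p'$ be the point over $a$ in the graph chart. Then $y$ is within $CH^2$ of $p'+T_{p'}^\perp z$. Therefore
$$\Pi y=p+a+O(H^2),\qquad\operatorname{dist}(y,\mathcal M)=|z|+O(H^2).$$
It follows that $\phi_p(z)\le C\chi\omega_s(y)$ and $T_p\preceq2T(y)+CH^2I$. With $G_p(a,z)=G(y)-\epsilon p$, it also follows that
$$G_p(a,z)=z-w(y)+O(\epsilon H).\tag{10}$$

Define
$$\Delta_p(z)=H^{2-d}\int_{|a|\le4H}\operatorname{tr}\big(T_pA(p+a+z)\big)\,da,\qquad\bar\Delta_p=\int_{|z|\le2Rs}\Delta_p(z)\,\phi_p(z)\,dz.$$
By Lemma 2,
$$\langle G_p(a,z)-G_p(a',z),a-a'\rangle\le C\Delta_p(z)\qquad\text{for }|a|,|a'|\le H.\tag{11}$$

Integration by parts gives
$$\int\chi\omega_s\operatorname{tr}\big((T+H^2I)A\big)=-\int\big\langle G,\ \chi\omega_s\operatorname{div}T+H^2\nabla(\chi\omega_s)\big\rangle\le C\epsilon\,(1+H^2R/s)\le C\epsilon.$$
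The quantity $\bar\Delta_p$ is at most $CH^{2-d}$ times the same integral restricted to $B(p,6H)$. Both $\pi_1$ and $\mu_n$ give mass at most $CH^d$ to every ball of radius $6H$. By Fubini's theorem,
$$\int\bar\Delta_p\,\pi_1(dp)+\int\bar\Delta_p\,\mu_n(dp)\le C\lambda_0^2.\tag{12}$$

*Step 2: the fit at the data.* Condition on $Y=p$, and write $sZ=a+z$ with $|Z|<R$. Then $Y-\Pi y=-a+O(H^2)$, so (10) gives
$$\langle w(y),Y-\Pi y\rangle=\langle G_p(a,z),a\rangle+O(\lambda_0^2).$$
Symmetrize under $a\mapsto-a$ and apply (11) with $a'=-a$. Then (12) gives $Q\le C\lambda_0^2$, which is the first inequality in (9).

*Step 3: between the data.* If $\lambda_0>s/R$, the second inequality in (9) follows from $|w|\le2R^2s$. Otherwise fix $\lambda\in[\lambda_0,s/R]$ and $p\in\mathcal M$.

Let $e_1,\dots,e_d$ be an orthonormal tangent basis at $p$. For each of the $2d$ points $p\pm4\sqrt d\,he_k$, choose a data point $Y_j$ within distance $2h$. Let $b$ be uniform on the tangent ball of radius $s$, and put $a_j=T_p(Y_j-p)+b$.

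Each $a_j$ is within $3h$ of the corresponding vector $\pm4\sqrt d\,he_k$. So $|a_j|\le Ch$, and every unit tangent vector $e$ has $\langle a_j,e\rangle\ge h$ for some $j$. In particular $\sum c_ja_j=0$ for some convex weights $c_j$.

Let $\zeta$ range over $0$ and $\pm\lambda$ times the vectors of an orthonormal normal basis. For $|z|<Rs$, call $(z,b)$ *good* if, for all chosen $j$ and all $\zeta$,
$$|w(p+a_j+z+\zeta)|\le\lambda\qquad\text{and}\qquad\Delta_p(z+\zeta)\le\lambda^2.$$
We claim that then $|w(p+z)|\le C_2\lambda$.

Put $\Gamma=G_p(0,z)-z$ and $\Gamma_j=G_p(a_j,z+\zeta)-z$. By (10), $|\Gamma_j|\le C\lambda$. Monotonicity gives
$$\langle\Gamma,a_j+\zeta\rangle\le\langle\Gamma_j,a_j+\zeta\rangle.$$
Taking $\zeta=0$ gives $|T_p\Gamma|\le C\lambda$. For $\zeta\ne0$, average with the weights $c_j$ and use (11):
$$\langle\Gamma,\zeta\rangle\le C\lambda^2+\tfrac12\sum_{i,j}c_ic_j\langle\Gamma_i-\Gamma_j,a_i-a_j\rangle\le C\lambda^2.$$
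So $|\Gamma|\le C\lambda$, and (10) proves the claim.

Now draw $z\sim\phi_p$. On $|z|<Rs$, a shift of size at most $2s/R$ changes $\phi_p$ by a bounded factor. We have $|\zeta|\le s/R$ and $|T_p^\perp(Y_j-p)|\le s/R$. So on this event $p+a_j+z+\zeta$ has density at most $C\varphi_s(\cdot-Y_j)$, and $z+\zeta$ has density at most $C\phi_p$. By Markov's inequality,
$$\mathbb P\big(|z|<Rs,\ |w(p+z)|>C_2\lambda\big)\le\frac C{\lambda^2}\Big(\bar\Delta_p+\sum_{j:|Y_j-p|\le Ch}\mathbb E|w(Y_j+sZ)|^2\Big).$$
Integrate over $p\sim\pi_1$, using (12) and $nh^d=R^2$:
$$\Omega_s(|w|>C_2\lambda)\le C\lambda^{-2}(\lambda_0^2+R^2J).$$
Finally integrate $\lambda\,\Omega_s(|w|>C_2\lambda)$ over $0<\lambda\le2R^2s$. Below $\lambda_0$ use the total mass of $\Omega_s$, and above $s/R$ use the bound at $s/R$. This gives the second inequality in (9). ∎

*Proof of Theorem 2B.* For $s<s_\circ$, the norm is at most $CR^2\le R^Cr_n/\sigma$. For $s\ge s_\circ$, let $\widehat g$ be the denoiser of $\widehat v$, so that $\sigma(\widehat v-v^\star)(ty)=\widehat g(y)-m^\pi_s(y)$. On $\mathcal T(Rs)$, apply Proposition 1 and (7). The complement contributes negligibly. ∎

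## E Proof of Theorem 3

Write $U_s=X^n_t/t$, so that $U_s\sim\varrho^n_s$ and $dU_s/ds=(U_s-m^n_s(U_s))/s$. Let $U=U_{s_*}$ and $P=\Pi U$.

### E.1 Coverage

*Proof of part A.* Work on $\mathcal E$. Every point of $\mathcal M$ is within $h\le s_*$ of the data, so $t_*\mathcal T(Rs_*/3)\subset N_{t_*}(R/2)$. By Lemma 5, the law of $\widehat X_{t_*}/t_*$ dominates $\varrho^n_{s_*}$ on $\mathcal T(Rs_*/3)$. By (7), it therefore dominates $1-CRs_*^\alpha$ times the law of $Y+s_*Z$ restricted to $|Z|<R/3$, where $Y\sim\pi_1$.

Let $\Phi$ be the flow of $\widehat v$ from $t_*$ to $1$. For $|z|<R/3$, define on $\mathcal M$
$$F_z(p)=\Phi\big(t_*(p+s_*z)\big),\qquad\Psi_z=\Pi\circ F_z.$$
Then $|F_z(p)-p|\le2R^2s_*$, and $\Psi_z$ is Lipschitz with constant
$$L\le(1+CR^2s_*)\,e^{R^5s_*^\alpha/\alpha}\le1+CR^5s_*^\alpha.$$
The maps $p\mapsto\Pi((1-\lambda)p+\lambda F_z(p))$, for $0\le\lambda\le1$, form a homotopy from the identity to $\Psi_z$. So $\Psi_z$ has degree one modulo two and is onto.

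Consequently $B=\Psi_z(\Psi_z^{-1}B)$ for every Borel set $B\subset\mathcal M$, and $\mathrm{Vol}(B)\le L^d\,\mathrm{Vol}(\Psi_z^{-1}B)$. That is, $(\Psi_z)_\#\mathrm{Vol}\ge L^{-d}\,\mathrm{Vol}$. Hölder continuity gives $f\ge(1-CR^2s_*^\alpha)\,f\circ\Psi_z$. Together these yield
$$(\Psi_z)_\#\pi_1\ge(1-CR^5s_*^\alpha)\,\pi_1.$$
Integrating over the Gaussian vector $z$ proves part A. ∎

### E.2 Wasserstein bounds

**Lemma 7.** $\ \mathbb E\,\mathrm W_2(\Pi_\#\varrho^n_{s_*},\pi_1)\le CRs_*^{1+\alpha}$.

*Proof. Bias.* Let $\bar\Pi$ be a compactly supported $C^1$ map that equals $\Pi$ near $\mathcal M$. The densities $\varrho^\pi_s$ are transported by the field $b_s=(y-m_s^\pi)/s=\mathbb E[Z\mid y]$. On $\mathcal T(Rs)$, the identity $\nabla\Pi(y)(y-\Pi y)=0$ and (7) give $|\nabla\bar\Pi\,b_s|\le C\delta_s^\pi$. Outside this tube, $b_s$ has negligible $L^2(\varrho_s^\pi)$ norm. Integrating over $0<s\le s_*$ gives
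$$\mathrm W_2(\Pi_\#\varrho^\pi_{s_*},\pi_1)\le CRs_*^{1+\alpha},$$
since replacing $\bar\Pi$ by $\Pi$ costs a negligible amount.

*Variance.* Let $k_x$ be the law of $\Pi(x+s_*Z)$ given $|Z|<R$. The conditioning changes the distances below negligibly. Integration over normal fibres shows that $k_x$ has density at most $Cs_*^{-d}$. It also shows that $\bar k=\int k_x\,\pi_1(dx)$ has density at least $c$.

Peyre (2018) proves $\mathrm W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ on a connected Riemannian manifold. It applies here up to a constant, because $\mathcal M$ is $C^1$-diffeomorphic to a smooth compact manifold. Independence and the Sobolev embedding then give
$$\mathbb E\,\mathrm W_2^2\Big(\bar k,\frac1n\sum_jk_{Y_j}\Big)\le\frac Cn\sup_x\|k_x-\bar k\|^2_{\dot H^{-1}}\le\frac Cn\sup_x\|k_x\|^2_{L^{2d/(d+2)}}\le\frac{Cs_*^{2-d}}n=Cs_*^{2+2\alpha}.\qquad∎$$

Every sampler output has norm at most $|Z|+R^2$. So the events $\mathcal E^c$ and $\mathcal A_t^c$ contribute $O(n^{-1})$ to the expected distances. By Lemma 7, it remains to compare each output with $P$ on the complementary events.

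*Proof of part B.* Work on $\mathcal E$, let $X$ be the flow of $u$ from $Z$, and take $L^2$ norms over $Z$ restricted to $\mathcal A_{t_*}$.

Up to time $t_*$, the curve $X^n$ has velocity $\widehat v$. By (2) and (3),
$$\|X_{t_*}-X^n_{t_*}\|_2\le e^{R^5/\alpha-R^6/2},$$
which is negligible.

For $t\ge t_*$, compare $X$ with the straight line
$$\gamma_t=tP+\sigma\,\frac{U-P}{s_*}.$$
It runs from $X^n_{t_*}$ to $P$ with velocity $(P-\gamma_t)/\sigma$. The point $y=\gamma_t/t=P+(s/s_*)(U-P)$ has $\Pi y=P$. Hence
$$u(\gamma_t,t)-\dot\gamma_t=\frac{g(y)-\Pi y}\sigma.$$
By (7), the law of $U$ on $\mathcal A_{t_*}$ is at most $C\Omega_{s_*}$. So the law of $y$ is at most $C\Omega_s$.

The Grönwall factor after $t_*$ is at most $2$. Let $t_\circ=1/(1+s_\circ)$. Inequality (3), Proposition 1 and (2) give, up to a negligible term,
$$\|X_{t_\circ}-\gamma_{t_\circ}\|_2\le R^C\int_{t_*}^{t_\circ}\Big(\frac{r_n}{1-t}+\|u-\widehat v\|_{L^2(\nu_t)}\Big)dt\le R^{C'}r_n.$$
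After $t_\circ$, both curves move by at most $R^2s_\circ\le R^3r_n$. Hence $\|X_1-P\|_2\le R^Cr_n$, and Lemma 7 completes the proof. ∎

*Proof of part C.* Work on $\mathcal E\cap\mathcal A_{\widehat t}$, where $\widehat s\in[s_1,s_*]$. By continuity in time, $\widehat v=v_n$ a.e. on $N_{\widehat t}(R)$ at time $\widehat t$. By Lemma 5, the Euler step returns $m^n_{\widehat s}(U_{\widehat s})$, and $U_s\in\mathcal T(Rs)$ for $\widehat s\le s\le s_*$.

On this range $\delta^n_s\le R^Cs_*^\alpha$. By (7),
$$\Big|\frac d{ds}\Pi U_s\Big|\le C\delta^n_s,\qquad|m^n_{\widehat s}(U_{\widehat s})-\Pi U_{\widehat s}|\le C\,\widehat s\,\delta^n_{\widehat s}.$$
The output is therefore within $R^Cs_*^{1+\alpha}$ of $P$, and Lemma 7 completes the proof. ∎
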